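# Do general coverage conditions survive when two environments are run side by side?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L^p$ coverability coefficient $C_{\tt cw}$ of Liu, Viano and Cevher (2023) relaxes the coverability coefficient $C_{\tt cov}$ used in online reinforcement learning (RL). We ask whether it is inherited by the product of two independent Markov decision processes (MDPs) controlled by one agent. For $C_{\tt cov}$ the answer is yes. For every fixed $1<p<\infty$ it is no: with $N$ states per layer, submultiplicativity can fail by a factor $N^{\min\{1,p-1\}-o(1)}$, and this exponent is optimal.

We then let $p$ grow and find a threshold that is polynomial in the horizon $H$. For bounded $C_{\tt cw}^{1/p}$, an exponent $p\gtrsim H^5$ makes the product approximately coverable whatever the number of states, while $p=H^{1/3-\Omega(1)}$ does not. As a consequence, there is a two-action MDP that is learnable at nearly the $\sqrt T$ rate with every Bellman-complete class, although two independent copies of it need $2^{\Omega(H)}$ episodes.

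## 1 Introduction

Large environments are often assembled from small ones. In the simplest case two systems evolve independently, one agent observes and controls both, and the reward depends on the pair of states. A condition for efficient exploration is much easier to use if it can be checked on each part separately.

Coverability (Xie et al., 2023) asks for one distribution that dominates all occupancy measures, and it can be checked part by part. Liu et al. (2023) replace the supremum norm of the density ratio by an $L^p$ norm. Such norms are multiplicative on product distributions, so one might expect the same behavior. However, a joint policy can feed the noise of each system into the actions of the other, and the two states then become dependent. We determine how much this can cost.

In Section 3 we give upper bounds for products, and a small example of the obstruction. In Section 4 we show that for every fixed $p$ the upper bound has the right exponent. In Section 5 we show that an exponent $p$ polynomial in the horizon is necessary and sufficient to recover approximate coverability of the product. Section 6 turns these facts into regret bounds.

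**Technical contributions:**
1. For the sharp exponent, we place the two sides of a random selection protocol in different MDPs and let the agent relay messages between them.
2. We give an assembly that keeps *every* layer covered up to an absolute constant, as online RL requires.
3. For the positive result, we prove a regularity lemma for reachability probabilities that does not depend on the number of states.

**Goal of this paper:** We study the coverage condition itself and propose no new algorithm. The hard instances are worst-case constructions.

## 2 Preliminaries and related work

**Notations:** Throughout, $1<p<\infty$ and $q=p/(p-1)$. For a measure $\rho$ we write $\rho(g)=\sum_z\rho(z)g(z)$. When no measure is named, densities and norms $\|\cdot\|_p$ refer to the uniform distribution.

### 2.1 Basic concepts

An MDP $M$ has finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a finite action set $\mathcal A$ and transitions $\mathbb P_h$. Rewards are specified separately. They are nonnegative and sum to at most one. Policies may be randomized and history dependent, and $\rho_h^\pi(s,a)$ and $\rho_h^\pi(s)$ are their occupancy measures. Regret over $T$ episodes is measured against an optimal policy.

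The **product** $M\times M'$ has states $\mathcal S_h\times\mathcal S_h'$, actions $\mathcal A\times\mathcal A'$ and transitions $\mathbb P_h\otimes\mathbb P_h'$. Its policies see both components.

### 2.2 Related works

**Coverage.** Xie et al. (2023) analyze GOLF (Jin et al., 2021) under coverability and show that exogenous noise does not increase $C_{\tt cov}$. Liu et al. (2023) introduce $C_{\tt cw}$, and Amortila et al. (2024) study further relaxations. We know of no published result on $C_{\tt cw}$ for two controlled factors.

**Nonadditivity.** At a fixed layer, $\frac1{p-1}\log C_{\tt cw}$ is the information radius (Sibson, 1969) of the occupancy measures. Gains from joint control are familiar from channels with state (Gelfand and Pinsker, 1980) and from probabilistic automata (Segala, 1995). Theorem 1 resembles the failure of $p$-norm multiplicativity for quantum channels (Hayden and Winter, 2008), although our objects are classical.

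**Random selection.** Goldreich, Goldwasser and Linial (1998) gave a two-party protocol in which a cheater hits a set of density $\alpha$ with probability about $\sqrt\alpha$; see also Sanghvi and Vadhan (2008). The game in Appendix C is an asymmetric variant of their protocol.

### 2.3 Coverage conditions

**Definition 1.** With $z=(s,a)$, and $\pi$ ranging over all policies,
$$C_{\tt cov}=\max_h\sum_z\max_\pi\rho_h^\pi(z),\qquad C_{\tt cw}=\max_h\min_{\mu_h}\max_\pi\sum_z\frac{\rho_h^\pi(z)^p}{\mu_h(z)^{p-1}},$$
where $\mu_h$ is a distribution. The approximate coverability $C^{\varepsilon}_{\tt cov}$ is the least $C$ such that every layer has a measure $m_h$ of mass at most $C$ with $\sum_z(\rho_h^\pi(z)-m_h(z))_+\le\varepsilon$ for all $\pi$.

Liu et al. also require $\sum_z\sqrt{\mu_h(z)}<\infty$, which is automatic here. The inequality $(w-C)_+\le w^p/C^{p-1}$ gives
$$C^\varepsilon_{\tt cov}\le(C_{\tt cw}/\varepsilon)^{1/(p-1)}.\tag{1}$$

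Our lower bounds use the following certificate.

**Definition 2.** An MDP is **$K$-steerable** if there are sets $E_u\subseteq\mathcal S_H$, indexed by a finite set $\mathcal U$, such that:

- each $E_u$ is reached with probability at least $3/4$ by some policy;
- each state belongs to at most $|\mathcal U|/K$ of the sets.

Every distribution gives mass at most $1/K$ to some $E_u$. Hence a $K$-steerable MDP satisfies the following, the first bound by Hölder's inequality:
$$C_{\tt cw}\ge(3/4)^pK^{p-1},\qquad C^{1/2}_{\tt cov}\ge K/4.\tag{2}$$

### 2.4 Basic assumptions

**Assumption 1** (Bellman completeness). The class $\mathcal F=\prod_h\mathcal F_h$ is finite and $[0,1]$-valued, and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Here $\mathcal T_h$ is the Bellman optimality operator and $\mathcal F_{H+1}=\{0\}$.

This implies realizability. It is used only for the regret statements.

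## 3 Warm-up: What survives in a product

**Proposition 1.** *Let $M'$ have at most $N$ states per layer. Then*

1. $C_{\tt cov}(M\times M')\le C_{\tt cov}(M)\,C_{\tt cov}(M')$;
2. $C_{\tt cw}(M\times M')\le C_{\tt cw}(M)\,C_{\tt cov}(M')^p$;
3. $C_{\tt cw}(M\times M')\le C_{\tt cw}(M)\,C_{\tt cw}(M')\,N^{\min\{1,p-1\}}$.

*For $p\ge2$, the factor $N$ in item 3 can be replaced by $\max_h\big(\sum_z\sqrt{\mu_h'(z)}\big)^2$, where $\mu'$ attains $C_{\tt cw}(M')$.*

The proof is in Appendix A. By item 2, a blow-up requires *both* factors to have large $C_{\tt cov}$. The following example shows how it can then happen.

**The table games.** Let $\lambda$ be a power of two. A table $y$ has $8\lambda^2$ rows, $8\lambda$ columns and entries in $\mathbb Z_8$. A vector $x$ selects one column in each row. All of Nature's draws are uniform and are shown to the agent.

| Phase | Game 1 | Game 2 |
|---|---|---|
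| 1 | Nature draws a row $i$ | |
| 2 | | The agent writes a row $i'$ |
| 3 | | Nature draws a column $j$ and all rows of $y$ except $i'$ |
| 4 | The agent writes $x_i$ | |
| 5 | Nature draws the rest of $x$ | |
| 6 | | The agent writes $y_{i'j}$ |
| 7 | Output $x$ | Nature draws the rest of row $i'$; output $y$ |

In either game alone, the agent writes one entry at a random position that is then forgotten. The output density therefore has $L^p$ norm at most $1+p/\lambda$, as we verify in Appendix D.2.

An agent playing both games sets $i'=i$ and $x_i=j$. It can then choose $y_{ij}$ to give $\sum_\ell y_{\ell,x_\ell}$ any desired value with certainty.

## 4 The worst-case loss for a fixed exponent

**Theorem 1.** *Fix $p\in(1,\infty)$ and $\varepsilon>0$, and let $\tau=\min\{1,1/(p-1)\}$. For every large $H$ there is a two-action MDP $M$ of horizon $H$, whose largest layer has $N=2^{\Theta(H)}$ states, such that*
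$$C_{\tt cw}(M)\le12^p\qquad\text{and}\qquad M\times M\ \text{ is }\ N^{\tau-\varepsilon}\text{-steerable}.$$
*In particular, $C_{\tt cw}(M\times M)\ge(3/4)^pN^{\min\{1,p-1\}-(p-1)\varepsilon}$. The constants in $\Theta(H)$ depend on $p$ and $\varepsilon$.*

**Remark:**

*i)* The exponent of $N$ in Proposition 1 is therefore optimal for every $p$, including its change of form at $p=2$.

*ii)* For $p\ge2$, the power two on $\sum_z\sqrt{\mu_h(z)}$ is also optimal, since this sum is at most $\sqrt{2N}$ here. Liu et al. treat the sum as a constant. It turns out to govern the loss under products.

**Proof sketch:** The agent and Nature select a point of $\mathbb F_2^n$ by repeated cut-and-choose. We share out the turns so that the output density is nearly bounded in $L^p$ when the agent takes one side, and in $L^q$ when it takes the other. For $p>2$, a sparse random shift improves $L^q$ to $L^p$.

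In two copies, the agent takes opposite sides and relays Nature's moves, which lets it encode about $\tau n$ bits. We repeat this $\Theta(H)$ times. Random waiting keeps intermediate states covered, and expander steps stop single-copy bias from accumulating. Appendices B and C give the proof.

## 5 Large exponents restore composition

Proposition 1 bounds $C_{\tt cw}^{1/p}$ of a product up to a constant factor only when $p\gtrsim\log N$. This is of little use in large state spaces. The next theorem replaces $\log N$ by a polynomial in the horizon, and shows that a polynomial is needed.

**Theorem 2.**

*(i) Let $C\ge1$, $\varepsilon\in(0,1)$ and $p\ge14000\,H^5C^4\varepsilon^{-3}$. If $C_{\tt cw}(M)\le C^p$ and $C_{\tt cw}(M')\le C^p$, then*
$$C^\varepsilon_{\tt cov}(M\times M')\le4C^2.$$

*(ii) There is an absolute constant $c>0$ with the following property. Let $H\ge2$ and suppose that*
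$$k:=\Big\lfloor c\Big(\frac{H}{p^3\log H}\Big)^{1/4}\Big\rfloor\ge1.$$
*Then some two-action MDP $M$ of horizon $H$ has $C_{\tt cw}(M)\le12^p$, while $M\times M$ is $2^k$-steerable.*

**Remark:**

*i)* Take $C=12$ and $\varepsilon=1/2$. The worst approximate coverability of a product is $O(1)$ for $p\gtrsim H^5$. It is $2^{H^{\Omega(1)}}$ for $p\le H^{1/3-\Omega(1)}$.

*ii)* Part (i) does not follow from approximate coverability of the factors alone. By (1), for $p\ge2$ the MDP in (ii) has $C_{\tt cov}^{\varepsilon}=O(1)$ even at $\varepsilon=2^{-p}$.

**Proof sketch:** For (i), we partition a layer into cells and assign to each cell a policy that is best at reaching it. We refine until no further split helps much. The logarithm of the number of cells is then polynomial in $H$, $C$ and $1/\varepsilon$, so the $L^p$ bound controls all the cell policies at once. Products of their hitting probabilities form an approximate supermartingale under any joint policy. Part (ii) assembles the table games. Both proofs are in Appendix D.

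## 6 Consequences for online RL

GOLF is run with $\beta=\Theta(\log(TH|\mathcal F|/\delta))$ and $T\ge2$, and its bounds hold with probability $1-\delta$.

Call an MDP **hard up to $T_0$** if there are a class with $\log_2|\mathcal F|\le H^2$ and a family of rewards, all satisfying Assumption 1, with the following property. For each $T\le T_0$, every algorithm has expected regret at least $T/2$ for some reward in the family, even if it knows the transitions.

**Corollary 1.** *The upper bounds below hold for all rewards and classes satisfying Assumption 1.*

*(a) For each $\alpha\in(0,1/2]$ and large $H$, there is a two-action $M$ on which GOLF has regret $O(HT^{1/2+\alpha}\sqrt{\beta\log T})$ for all $T$, while $M\times M$ is hard up to $2^{\Omega_\alpha(H)}$.*

*(b) For large $H$ and $T_0=2^{H^{1/8}}$, there is a two-action $M$ on which GOLF has regret $O(H\sqrt{\beta T\log T})$ for all $T\le T_0$, while $M\times M$ is hard up to $T_0$.*

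*(c) Under the hypotheses of Theorem 2(i), GOLF has regret $O\big(H(C^2+C\sqrt{\beta T\log T}+\varepsilon T)\big)$ on $M\times M'$.*

**Remark:** Parts (a) and (b) mention no coverage coefficient. They show that efficient learnability with all complete classes is itself not preserved by independent products. The proof is in Appendix E.

## 7 Conclusion

Unlike ordinary coverability, $L^p$ coverability cannot be checked one component at a time. We determined the exponent of the loss for each fixed $p$, and showed that approximate composition returns at an exponent polynomial in $H$. We have not determined the degree of that polynomial, which lies between $1/3$ and $5$.

# Appendix

## A Proofs for Section 3

We first pass from state-action pairs to states. Put
$$\Gamma(M)=\max_h\min_{\nu}\max_\pi\|\rho_h^\pi/\nu\|_{L^p(\nu)}\ge1,$$
where $\rho_h^\pi$ and $\nu$ are distributions on $\mathcal S_h$. Then
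$$C_{\tt cw}(M)=|\mathcal A|^{p-1}\Gamma(M)^p.\tag{3}$$
For "$\le$", take $\mu=\nu\otimes\mathrm{Unif}(\mathcal A)$. For "$\ge$", let $\nu$ be the state marginal of $\mu$, and at layer $h$ play an action with $\mu(s,a)\le\nu(s)/|\mathcal A|$. Similarly, $C_{\tt cov}=|\mathcal A|\max_h\sum_s\max_\pi\rho_h^\pi(s)$.

*Proof of Proposition 1.* Fix $h$. For $g\ge0$ let $V(g)=\max_\pi\mathbb E_\pi g(s_h)$ in $M$. Define $V'$ and $V^\times$ likewise in $M'$ and $M\times M'$. By duality, $\nu$ achieves the bound $\Gamma$ exactly when $V(g)\le\Gamma\|g\|_{L^q(\nu)}$ for all $g\ge0$. Let $\nu,\nu'$ achieve $\Gamma=\Gamma(M)$ and $\Gamma'=\Gamma(M')$.

A Bellman backup maps a product of nonnegative functions to the product of their backups. Backward induction therefore gives
$$V^\times(g\otimes g')=V(g)V'(g').$$
Taking indicators of points proves item 1.

Let $m(y)=V'(\mathbf 1_y)$ and $Z=\sum_ym(y)$. Subadditivity of $V^\times$ and Jensen's inequality give
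$$V^\times(g)\le\sum_ym(y)V(g(\cdot,y))\le\Gamma Z\,\|g\|_{L^q(\nu\otimes m/Z)}.$$
With (3), this proves item 2.

Next, $Z\le\Gamma'\sum_y\nu'(y)^{1/q}$. By Hölder's inequality the last sum is at most $N^{1/p}$, and for $p\ge2$ it is at most $(\sum_y\sqrt{\nu'(y)})^{2/p}$. This gives item 3 with the factor $N$. It also gives the final claim, on taking $\nu'$ to be the state marginal of $\mu'_h$.

Finally,
$$V^\times(g)\le V\big(\max_yg(\cdot,y)\big)\le\Gamma N^{1/q}\|g\|_{L^q(\nu\otimes\mathrm{Unif})},$$
which gives the factor $N^{p-1}$. ∎

## B Assembling games into an MDP

A **game** is a two-action MDP that runs for $L$ steps and ends with an output in a finite set $O$. In our games, the state before the end is the transcript so far. The agent writes long moves one bit at a time, and idle steps keep two games aligned. We use three terms.

- A game has **width** $w$ if actions matter only at $\log_2w$ fixed steps.
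- It has **norm** $\gamma$ if, under every policy, the output density has $L^p$ norm at most $\gamma$. By convexity it suffices to check deterministic policies.
- Two games with the same $L$ and $O$ **transmit** an alphabet $\Sigma$ with list size $D$ if there are lists $\Lambda(o,o')\subseteq\Sigma$ of size at most $D$ such that, for each $u\in\Sigma$, some joint policy ensures $u\in\Lambda(o,o')$.

Write $\mathsf E$ for the operator that averages over the uniform distribution.

**Lemma 1.** *Let two games of widths $w_1,w_2$ and norm $\gamma$ transmit $\Sigma$, with $|\Sigma|\ge2$ and list size $D$. For $i\le k$, let $\mathsf Q_i$ be a symmetric stochastic matrix on $O^i$ with at most $\Delta$ nonzero entries per row. Assume one of the following:*

*(a) every $\mathsf Q_i$ is the identity and $\gamma^k\le2$;*

*(b) $\|\mathsf Q_i-\mathsf E\|_{p\to p}\le1/(2\gamma)$ for every $i$.*

*Put $R=\lceil4w_1w_2\ln(4\log_2|\Sigma|)\rceil$. For every $H>k(R(L+2)+1)$ there is a two-action MDP $M$ of horizon $H$ with $C_{\tt cw}(M)\le12^p$ such that $M\times M$ is $K$-steerable, where*
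$$K=\Big(\frac{|\Sigma|}{4\Delta^2D}\Big)^k,\qquad\mathcal U=\Sigma^k.$$
*Its largest layer has $\Theta(|O|^k)$ states, with constants depending only on the games.*

*Proof.* **Construction.** Time is divided into $k$ windows. Each has $R$ slots of $L+2$ steps, followed by one closing step. Window $i$ starts in mode *idle* with an archive $z\in O^{i-1}$.

At the start of a slot, an idle system is offered game $r\in\{1,2\}$ with probability $1/(2w_r)$, and otherwise receives no offer. If the agent declines an offer, the system returns to idle. If it accepts, the game is played. The mode is *busy* during an offer or a game.

When the game outputs $o$, the same transition replaces the archive by a sample from $\mathsf Q_i((z,o),\cdot)$. The mode then stays *done* until the window closes. If no game was accepted, the closing step makes this update with a uniform $o$.

A state records the mode and the archive. When busy, it also records $r$ and the state of the offer or game. After window $k$ the state is the archive, and it stays fixed.

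**Coverage of $M$.** Fix a policy, and let $\varphi_i$ be the density of the archive after window $i$. Given the archive $z$ at the start of that window, the law of $o$ is a mixture of game output laws and the uniform law. Hence the density of $(z,o)$ has norm at most $\gamma\|\varphi_{i-1}\|_p$.

In case (a) this gives $\|\varphi_i\|_p\le\gamma^i$. In case (b) it gives $\|\varphi_i\|_p\le1+\|\varphi_{i-1}\|_p/2$. In both cases $\|\varphi_i\|_p\le2$.

Now fix a time in window $i$. Against uniform archives, the idle part of the occupancy has density at most $\varphi_{i-1}$, and the done part has density at most $\varphi_i$.

Let $\xi_r$ be the law of the current state $\omega$ of game $r$ under uniform actions, or a point mass at the time of the offer. The offer coin is independent of $z$, and a policy raises the probability of $\omega$ by a factor of at most $w_r$. So
$$\Pr[\text{busy},z,r,\omega]\le\Pr[z]\cdot\tfrac1{2w_r}\cdot w_r\xi_r(\omega).$$
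The busy part therefore has density at most $\varphi_{i-1}$ against the distribution $\mathrm{Unif}(z)\,\xi_r(\omega)/2$.

Mix the three reference distributions equally. This gives $\Gamma(M)^p\le3\cdot3^{p-1}2^p=6^p$, and (3) gives $C_{\tt cw}(M)\le12^p$.

**Steering $M\times M$.** Fix $u\in\Sigma^k$. In window $i$, decline all offers until the first copy is offered game 1 and the second is offered game 2 in the same slot. Then accept both and transmit $u_i$.

A window has no such slot with probability at most $e^{-R/(4w_1w_2)}\le1/(4\log_2|\Sigma|)$. By Markov's inequality, with probability at least $3/4$ at most $k/\log_2|\Sigma|$ windows fail.

Let $E_u$ consist of the pairs of final archives that can arise from output sequences with $u_i\in\Lambda(o_i,o'_i)$ for all but at most $k/\log_2|\Sigma|$ indices. The policy above reaches $E_u$ with probability at least $3/4$.

Tracing the matrices $\mathsf Q_i$ backwards, a final archive is consistent with at most $\Delta^k$ output sequences. There are at most $2^k$ sets of failed indices. Hence a pair of archives lies in at most
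$$\Delta^{2k}\cdot2^k\cdot D^k\cdot|\Sigma|^{k/\log_2|\Sigma|}=(4\Delta^2D)^k$$
of the sets $E_u$. ∎

## C Proofs for Section 4

### C.1 Cut and choose

Start with $F_n=\mathbb F_2^n$. In round $j=n,\dots,1$, one party cuts the $j$-dimensional affine space $F_j$ into two parallel hyperplanes. The other party chooses one of them as $F_{j-1}$. The result is the point $x$ with $F_0=\{x\}$.

A schedule $J\subseteq[n]$ lists the rounds in which the agent cuts and Nature chooses. In the other rounds the roles are reversed. Nature always moves uniformly at random.

**Lemma 2.** *Let $\theta\in(0,1)$ and suppose $|J\cap[i]|\ge\theta i-1$ for all $i\le n$. Under every policy, the density of $x$ has $L^{1/(1-\theta)}$ norm at most $36(n+1)$.*

*Proof.* Let $E\subseteq\mathbb F_2^n$ have density $\alpha>0$. Put $d_j=|E\cap F_j|/2^j$ and $e_j=\mathbb Ed_j$. If $j\in J$, then $e_{j-1}=e_j$.

Otherwise the two halves have densities $d_j\pm\hat a$, where $\hat a$ is a uniformly chosen nontrivial Fourier coefficient of $\mathbf 1_E$ on $F_j$. By Parseval's identity, $\mathbb E[\hat a^2\mid F_j]\le2^{1-j}d_j$. Hence
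$$e_{j-1}\le e_j+2^{(1-j)/2}\sqrt{e_j},\qquad\text{so}\qquad\sqrt{e_{j-1}}\le\sqrt{e_j}+2^{-(j+1)/2}.$$
Summing over $j>i$ gives $\sqrt{e_i}\le\sqrt\alpha+2\cdot2^{-i/2}$.

Take $i=\lfloor\log_2(1/\alpha)\rfloor$, so that $\mathbb E|E\cap F_i|\le9$. Each remaining point survives each later round of $J$ with conditional probability $1/2$. Therefore
$$\Pr[x\in E]\le9\cdot2^{1-\theta i}\le36\,\alpha^\theta.$$

Apply this to the set of the $r$ most likely points. The $r$-th largest value of the density is then at most $36(2^n/r)^{1-\theta}$. The claim follows from $\sum_{r\le2^n}1/r\le n+1$. ∎

The next lemma is the standard interpolation bound for an averaging operator with small Fourier coefficients.

**Lemma 3.** *There is a set $W\subseteq\mathbb F_2^n$ of size $D=\lceil2^{(1-\tau)n}\rceil$ such that $\mathsf Sg(y)=D^{-1}\sum_{w\in W}g(y+w)$ satisfies $\|\mathsf Sg\|_p\le1+(n+1)\|g\|_q$ for every density $g$.*

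*Proof.* If $p\le2$, then $D=1$ and $p\le q$, so $W=\{0\}$ works.

Let $p>2$, and sample $W$ without replacement. By Hoeffding's inequality, the average of a nontrivial character over $W$ exceeds $\sqrt{2(n+1)/D}$ in absolute value with probability at most $2e^{-(n+1)}$. A union bound gives a set $W$ with
$$\|\mathsf S-\mathsf E\|_{2\to2}\le\sqrt{2(n+1)/D}.$$
Also $\|\mathsf S-\mathsf E\|_{1\to\infty}\le2^n/D$. By the Riesz–Thorin theorem and $D\ge2^{n(p-2)/(p-1)}$,
$$\|\mathsf S-\mathsf E\|_{q\to p}\le\Big(\frac{2(n+1)}D\Big)^{1/p}\Big(\frac{2^n}D\Big)^{1-2/p}\le(2(n+1))^{1/p}\le n+1.\qquad∎$$

### C.2 Proof of Theorem 1

Let $J=\{j\in[n]:\lfloor j/q\rfloor>\lfloor(j-1)/q\rfloor\}$. Lemma 2 applies to $J$ with $\theta=1/q$, and to its complement with $\theta=1/p$. We use two games.

- Game 1 follows the schedule $J$ and outputs $x$.
- In game 2 the agent first writes $u\in\mathbb F_2^n$. The game then follows the complementary schedule and outputs $x+u+w$, with $w$ uniform in $W$.

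An invalid description of a cut is read as a fixed cut. Lemmas 2 and 3, applied conditionally on $u$ in game 2, show that both games have norm $\gamma=37(n+1)^2$.

Divide each round into four phases: Nature's cut, the agent's cut, Nature's choice and the agent's choice. Each game idles in the phases it does not use. The schedules are complementary, so every move the agent owes in one game has just been made by Nature in the other. Copying these moves makes the two points $x$ equal. The games thus transmit $\Sigma=\mathbb F_2^n$ with lists $\Lambda(o,o')=o+o'+W$.

Let $\mathsf Q_i$ be the $t$-th power of the matrix from Lemma 4 on $O^i$. The operator $\mathsf Q_i-\mathsf E$ has norm at most $2^{-t}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. Its norm on $L^p$ is therefore at most $2^{1-2t/\max\{p,q\}}$. So condition (b) of Lemma 1 holds with $t=O_p(\log n)$ and $\Delta=n^{O_p(1)}$.

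Fix $n$ so large that $8\Delta^2\le2^{\varepsilon n/2}$. Take the largest $k$ allowed by $H$, so that $k=\Theta(H)$. Lemma 1 gives $N=\Theta(2^{nk})$ and
$$K\ge\big(2^{\tau n}/(8\Delta^2)\big)^k\ge2^{(\tau-\varepsilon/2)nk}\ge N^{\tau-\varepsilon}$$
for large $H$. The bound on $C_{\tt cw}(M\times M)$ follows from (2). ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 2(i)

Let the state distributions $\nu_h,\nu'_h$ achieve $\Gamma=\Gamma(M)$ and $\Gamma'=\Gamma(M')$, and put $\kappa=2\Gamma\Gamma'$. By (3), $1\le\Gamma\le C|\mathcal A|^{-1/q}$. In particular $|\mathcal A|\le C^2$, and likewise for $M'$. Hence
$$\kappa|\mathcal A||\mathcal A'|\le2C^2(|\mathcal A||\mathcal A'|)^{1/p}\le4C^2.\tag{4}$$
Set
$$b=\frac{12HC}\varepsilon,\qquad\eta=\frac\varepsilon{24H^2C^2b},\qquad\ell=\frac{2bH}\eta=6912\,\frac{H^5C^4}{\varepsilon^3}.$$
Our assumption on $p$ gives $p\ge2\ell+\log_2(6HC^2/\varepsilon)$.

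**Step 1: a stable partition.** Fix a layer $j\ge2$ and a partition of $\mathcal S_j$. For each cell $P$, let $\pi_P$ be a Markov policy that maximizes $\Pr[s_j\in P]$ from every state. Write $P(y)$ for the cell containing $y$. Define measures on $\mathcal S_j$ by
$$\sigma_s(y)=\Pr\nolimits^{\pi_{P(y)}}[s_j=y\mid s_h=s]\quad(h\le j),\qquad\sigma_{s,a}=\sum_{s^+}\mathbb P_h(s^+\mid s,a)\,\sigma_{s^+}\quad(h<j).$$
The total mass of $\sigma_s$ is
$$B(s)=\sum_P\max_\pi\Pr\nolimits^\pi[s_j\in P\mid s_h=s].$$
Thus $\sigma_{s,a}(\mathcal S_j)\le B(s)$, and $B(s_h)$ is a supermartingale however the actions are chosen. For $g\ge0$ on $\mathcal S_j$, put
$$\mathrm{Adv}(s,g)=\mathbf 1\{B(s)\le b\}\,\max_a\big(\sigma_{s,a}(g)-\sigma_s(g)\big)_+.$$

We claim that some partition with at most $2^\ell$ cells satisfies
$$\mathbb E_{s\sim\nu_h}\mathrm{Adv}(s,g)\le\eta\|g\|_\infty\qquad\text{for all }h<j\text{ and }g\ge0.\tag{5}$$

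The proof is an energy increment in the style of Frieze and Kannan (1999). Start from a single cell. Since $\mathrm{Adv}$ is convex and positively homogeneous in $g$, a violation of (5) yields a violation by an indicator $\mathbf 1_G$. Split every cell along $G$, and let $B^+\ge B$ be the new mass function.

For the cell $P\cap G$ one may play $a$ and then follow $\pi_P$. For $P\setminus G$ one may follow $\pi_P$ throughout. Hence, for every $a$,
$$B^+(s)\ge\sigma_{s,a}(G)+\sigma_s(G^c)=B(s)+\sigma_{s,a}(G)-\sigma_s(G).$$
Wherever $\mathrm{Adv}(s,\mathbf 1_G)$ is positive, both it and $B(s)$ are at most $b$. So the split raises the energy $\sum_{h<j}\mathbb E_{\nu_h}\min\{B,2b\}$ by more than $\eta$. The energy lies in $[0,2bH]$, so there are at most $\ell$ splits. This proves the claim.

For this partition, summing over cells gives
$$\|\sigma_{s_1}/\nu_j\|^p_{L^p(\nu_j)}\le2^\ell\Gamma^p,\qquad\text{and so}\qquad B(s_1)\le2C.\tag{6}$$
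Construct $\sigma'$, $B'$ and $\mathrm{Adv}'$ in the same way for $M'$.

**Step 2: truncation.** Fix a policy of $M\times M'$. We clip its occupancies layer by layer, a device also used by Huang et al. (2023).

Let $\lambda_j(s,s')$ be the probability of arriving alive at $(s,s')$ in layer $j$. On arrival, stop the process with a fresh coin so that the surviving mass is $\min\{\lambda_j,\kappa\,\nu_j\otimes\nu'_j\}$. The mass stopped at layer $j$ is
$$e_j=\lambda_j(E)-\kappa\,(\nu_j\otimes\nu'_j)(E),\qquad E=\{\lambda_j>\kappa\,\nu_j\otimes\nu'_j\}.$$
Clearly $e_1=0$. Surviving trajectories give each state-action pair mass at most $\kappa\nu_h(s)\nu'_h(s')$. By (4), it suffices to show that $e_j\le\varepsilon/H$ for each $j\ge2$.

**Step 3: an approximate supermartingale.** Fix $j$ and use the partitions of Step 1. Put
$$Y_h=(\sigma_{s_h}\otimes\sigma'_{s'_h})(E)\ge0,\qquad\text{so that}\qquad Y_j=\mathbf 1_E(s_j,s'_j).$$
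Let $I_h$ indicate that the process survives layers $1,\dots,h$ and that $B,B'\le b$ at all of them. Set $I_0=1$. By (6) and the maximal inequality for nonnegative supermartingales,
$$\lambda_j(E)\le\mathbb E[I_{j-1}Y_j]+4C/b.$$

Condition on the history up to the states $(s,s')$ and actions $(a,a')$ at a layer $h<j$. The two transitions are independent, so the conditional mean of $Y_{h+1}-Y_h$ is
$$\big((\sigma_{s,a}-\sigma_s)\otimes\sigma'_{s',a'}\big)(E)+\big(\sigma_s\otimes(\sigma'_{s',a'}-\sigma'_{s'})\big)(E).$$
When $I_h=1$, this is at most $\sum_{a''\in\mathcal A'}\mathrm{Adv}(s,g_{s',a''})+\mathrm{Adv}'(s',g'_s)$, where
$$g_{s',a''}(y)=\mathbf 1\{B'(s')\le b\}\,\sigma'_{s',a''}\{y':(y,y')\in E\},$$
$$g'_s(y')=\mathbf 1\{B(s)\le b\}\,\sigma_s\{y:(y,y')\in E\}.$$
Both functions take values in $[0,b]$. The first does not depend on $s$, and the second does not depend on $s'$.

The surviving law of $(s,s')$ is at most $\kappa\,\nu_h\otimes\nu'_h$. So (5) and (4) give
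$$\mathbb E[I_h(Y_{h+1}-Y_h)]\le\kappa(|\mathcal A'|+1)\,b\eta\le8C^2b\eta.$$
Since $I_hY_h\le I_{h-1}Y_h$, summing over $h<j$ yields $\mathbb E[I_{j-1}Y_j]\le Y_1+8HC^2b\eta$.

Finally, $(w-\kappa)_+\le w^p/\kappa^{p-1}$ and (6) give
$$Y_1-\kappa\,(\nu_j\otimes\nu'_j)(E)\le2^{2\ell}(\Gamma\Gamma')^p/\kappa^{p-1}\le2C^2\,2^{2\ell-p}.$$
Altogether,
$$e_j\le2C^2\,2^{2\ell-p}+8HC^2b\eta+4C/b,$$
and each term is at most $\varepsilon/(3H)$. ∎

### D.2 Proof of Theorem 2(ii)

We use the table games of Section 3. To give them a common output set, each game appends an independent uniform object of the other game's output type.

In game 1, a deterministic policy writes $x_i=v(i)$ for some function $v$. The density of $x$ is then $\lambda^{-1}\sum_i\mathbf 1\{x_i=v(i)\}$.

In game 2, condition on $i'$ and on the other rows, which are uniform. The policy writes $y_{i'j}=v(j)$, and the density of row $i'$ is $\lambda^{-1}\sum_j\mathbf 1\{y_{i'j}=v(j)\}$.

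Under the uniform distribution, both densities have the form $X/\lambda$, where $X$ is binomial with mean $\lambda$. For integers $r\ge2$, size biasing gives $\mathbb EX^r\le\lambda\,\mathbb E(1+X)^{r-1}$. By induction, $\|X\|_r\le\lambda+r-1$. Taking $r=\lceil p\rceil$ shows that both games have norm $\gamma=1+p/\lambda$.

The joint policy in Section 3 transmits $\Sigma=\mathbb Z_8$ with $D=1$. The widths are $8\lambda$ and $64\lambda^2$, and $L=O(\log\lambda)$.

Choose a power of two $\lambda\in[2pk,4pk)$, so that $\gamma^k\le e^{1/2}<2$. Lemma 1(a) applies with $\Delta=1$ and gives $K=2^k$. It needs horizon $O(k^4p^3\log(4pk))$. This is at most $H$ when $c$ is small enough, since then $pk\le H$. ∎

## E Proof for Section 6

**Upper bounds.** We apply the argument of Xie et al. (2023) to clipped occupancies. Fix $h$ and a measure $m$ of mass $C^\varepsilon_{\tt cov}$ as in Definition 1. Put $\bar\rho_t=\min\{\rho_h^{(t)},m\}$ and $S_t=\sum_{i<t}\bar\rho_i$.

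In the regret bound of Lemma 5, clipping costs at most $\varepsilon T$. The pairs $(t,z)$ with $S_t(z)<m(z)$ contribute at most $2C^\varepsilon_{\tt cov}$.

On the remaining pairs with $m(z)>0$, we have $\bar\rho_t/S_t\le2\ln(S_{t+1}/S_t)$. So $\sum_{t,z}\bar\rho_t^2/S_t\le2C^\varepsilon_{\tt cov}\ln T$ over these pairs. The Cauchy–Schwarz inequality and Lemma 5 now give
$$\mathtt{Regret}\lesssim H\Big(\varepsilon T+C^\varepsilon_{\tt cov}+\sqrt{C^\varepsilon_{\tt cov}\,\beta T\log T}\Big).\tag{7}$$
With Theorem 2(i), this proves (c).

If $p\ge2$ and $C_{\tt cw}\le12^p$, then (1) gives $C^{1/T}_{\tt cov}\le144\,T^{1/(p-1)}$. We insert this into (7) for the following MDPs.

- For (a), take the MDP of Theorem 1 with $p=1+1/\alpha$ and $\varepsilon=\alpha/2$. Then $T^{1/(p-1)}=T^\alpha$ and $K=2^{\Omega_\alpha(H)}$.
- For (b), take the MDP of Theorem 2(ii) with $p=H^{1/8}$. For large $H$, we have $T^{1/(p-1)}\le4$ when $T\le T_0$, and $K=2^k\ge4T_0$.

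**Lower bounds.** In both cases $M\times M$ is $K$-steerable with $\log_2|\mathcal U|\le H$. Let reward $u$ be $\mathbf 1\{s_H\in E_u\}$ at layer $H$ and zero before. Let $Q^u$ be its optimal action-value function, and put $\mathcal F_h=\{Q_h^u:u\in\mathcal U\}$. Then $\log_2|\mathcal F|\le H^2$.

Under reward $u$, we have $\mathcal T_H0=Q_H^u$, and $\mathcal T_hQ_{h+1}^{v}=Q_h^{v}$ for all $v$ and $h<H$. So Assumption 1 holds.

Draw $u$ uniformly, and couple the run with one in which all rewards are zero. The two runs agree until the zero-reward run visits $E_u$. That run is independent of $u$, so such a visit occurs within $T$ episodes with probability at most $T/K$.

The expected total reward is therefore at most $T^2/K$, while an optimal policy earns at least $3T/4$. For $T\le K/4$, the expected regret is at least $T/2$ for some $u$. ∎

## F Auxiliary lemmas

**Lemma 4** (expanders of every size; see, e.g., Alon, 2021). *There is an absolute constant $d_0$ such that every finite set carries a symmetric stochastic matrix $\mathsf Q$ with at most $d_0$ nonzero entries per row and $\|\mathsf Q-\mathsf E\|_{2\to2}\le1/2$.*

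**Lemma 5** (Jin et al., 2021, Lemmas 39 and 40, with the regret decomposition used by Xie et al., 2023). *Suppose Assumption 1 holds. Let $\rho_h^{(t)}$ and $\delta_h^{(t)}\in[-1,1]$ be the occupancy measure and Bellman residual of GOLF in episode $t$. With probability at least $1-\delta$,*
$$\mathtt{Regret}\le\sum_{t,h}\rho_h^{(t)}\big(|\delta_h^{(t)}|\big),\qquad\sum_{i<t}\rho_h^{(i)}\big((\delta_h^{(t)})^2\big)=O(\beta)\quad\text{for all }t,h.$$
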